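# The parallel hybrid extragradient method is nearly optimal for families of pseudomonotone equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a squared logarithm, the cost of finding a common solution of $N$ pseudomonotone Lipschitz-type equilibrium problems on $p$ processors. Let $\kappa$ be the initial distance to the solution set divided by the required residual. The parallel hybrid extragradient method of Hieu, Muu and Anh uses $O(\lceil N/p\rceil\kappa^2)$ rounds of subproblems. We prove that every method, deterministic or randomized, needs $\Omega\big(\kappa^2+N\kappa^2/(p\log^2\kappa)\big)$ rounds, even for Lipschitz variational inequalities on a Euclidean ball. Thus no rule for sampling or skipping problems, and no form of acceleration, can save more than a factor $\log^2\kappa$.

**Keywords.** Equilibrium problem · Pseudomonotone bifunction · Hybrid method · Parallel computation · Oracle complexity · Lower bound

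## 1 Introduction

Consider bifunctions $f_1,\dots,f_N:C\times C\to\mathbb R$ that vanish on the diagonal, where $C$ is a closed convex set in a real Hilbert space $H$. We study the problem

$$\text{find } x^*\in C\text{ with } f_i(x^*,y)\ge0\quad\text{for all } y\in C,\ i=1,\dots,N,\tag{1}$$

and denote its solution set by $F$. The choice $f_i(x,y)=\langle A_ix,y-x\rangle$ gives the common solution problem for variational inequalities [5]. The choice $A_i=I-S_i$ gives the common fixed point problem for nonexpansive mappings $S_i:C\to C$.

For one pseudomonotone bifunction, Quoc, Muu and Nguyen [11] developed an extragradient method, and Anh [1] combined it with a hybrid projection step. For a family, Hieu, Muu and Anh [7, Corollary 1] introduced the scheme

$$\begin{cases}
y_n^i=\arg\min\{\rho f_i(x_n,y)+\frac12\|x_n-y\|^2:y\in C\},& i=1,\dots,N,\\
z_n^i=\arg\min\{\rho f_i(y_n^i,y)+\frac12\|x_n-y\|^2:y\in C\},& i=1,\dots,N,\\
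\bar z_n=\text{a point among } z_n^1,\dots,z_n^N\text{ farthest from }x_n,\\
C_n=\{v\in C:\|\bar z_n-v\|\le\|x_n-v\|\},\\
Q_n=\{v\in C:\langle x_0-x_n,v-x_n\rangle\le0\},\\
x_{n+1}=P_{C_n\cap Q_n}x_0 .
\end{cases}\tag{2}$$

They proved strong convergence of (2) and of versions with nonexpansive mappings. On an example with millions of bifunctions, they found that two processors almost halve the running time. A cyclic variant appears in [6].

That experiment compares a parallel method with its own sequential execution. But each iteration of (2) solves $2N$ programs and keeps only one of the resulting points. It is natural to ask whether a better method could avoid most of this work.

For related convex and monotone problems, large savings are possible.

- The subgradient method minimizes the maximum of $N$ Lipschitz convex functions to accuracy $\varepsilon$ with $O(N\varepsilon^{-2})$ queries. Carmon, Jambulapati, Jin and Sidford [4] and Asi et al. [2] reduced this to $N\varepsilon^{-2/3}+\varepsilon^{-2}$, up to logarithms.
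- For a monotone Lipschitz average of $N$ operators, a residual $\varepsilon$ costs $N+\sqrt N\varepsilon^{-1}$ evaluations, up to logarithms [3].
- For one nonexpansive mapping, the optimal cost has order $\varepsilon^{-1}$ [8, 10].

The closest lower bounds we know concern function values in convex minimization. They are $\Omega(N\varepsilon^{-1})$ for deterministic methods [12] and $\Omega(N\varepsilon^{-2/3}+\varepsilon^{-2})$ for randomized ones [4].

Our aim is to show that pseudomonotone families admit no such savings. Let $T(N,p,\kappa)$ be the least number of rounds in which a randomized method with $p$ processors reaches residual $\varepsilon$, starting within distance $R=\kappa\varepsilon$ of a solution. We prove that for all $N\ge2$, $p\ge1$ and $\kappa\ge\kappa_0$,

$$c\Big(\kappa^2+\frac{N\kappa^2}{p\log^2\kappa}\Big)\le T(N,p,\kappa)\le 2\Big\lceil\frac Np\Big\rceil(25\kappa^2+1),\tag{3}$$

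where $c$ and $\kappa_0$ are absolute constants. The upper bound is attained by (2) and follows from standard estimates. The main result is the lower bound.

The proof borrows four devices: Nemirovski's staggered maximum [9], shift operators as in [10], random hidden directions with insensitive zones [12], and a chain whose links are assigned to random components [4]. To these we add links of every dyadic length, concealed behind identical masks, and a pseudomonotone operator that ranks the true links above the empty masks.

Section 2 fixes the model and collects the tools. Section 3 proves both bounds. Section 4 draws the consequences for parallel speed-up.

## 2 Preliminaries

We use the conditions of [7], with both Lipschitz-type constants equal to $L/2$. For all $x,y,z\in C$:

- **A1.** $f(x,y)\ge0$ implies $f(y,x)\le0$.
- **A2.** $f(x,z)\le f(x,y)+f(y,z)+\frac L2\|x-y\|^2+\frac L2\|y-z\|^2$.
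- **A3.** $f$ is weakly continuous on $C\times C$.
- **A4.** $f(x,\cdot)$ is convex and subdifferentiable on $C$.

An operator $A$ is *pseudomonotone* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$. If $A$ is also $L$-Lipschitz and $H=\mathbb R^d$, then $\langle Ax,y-x\rangle$ satisfies A1–A4.

Put $\rho=1/(2L)$ and

$$y_i(x)=\arg\min_{y\in C}\Big\{\rho f_i(x,y)+\tfrac12\|x-y\|^2\Big\},\qquad \operatorname{res}(x)=\max_i\|x-y_i(x)\|.$$

The residual vanishes exactly on $F$. For variational inequalities, $y_i(x)=P_C(x-\rho A_ix)$.

A *method* is given $H,C,x_0,L,R,\varepsilon$. A *query* is a pair $(i,x)$ with $x\in C$, and its answer is the whole function $f_i(x,\cdot)$. Each program in (2) therefore costs one query. In a *round*, the method submits at most $p$ queries, chosen measurably from earlier answers and a random seed. All other computation is free.

We define $T(N,p,\kappa)$ as the least $T$ with the following property. For all $H$, $C$ and $x_0\in C$, some method with $T$ rounds returns $\hat x\in C$ such that $\operatorname{res}(\hat x)\le\varepsilon$ with probability at least $1/2$. This must hold for every family that satisfies A1–A4 and has a common solution within distance $R$ of $x_0$.

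Replacing $f(x,y)$ by $\lambda s^2f(x/s,y/s)$ on $sC$ multiplies $L$ by $\lambda$, and multiplies distances and residuals by $s$. So $T$ depends on $L,R,\varepsilon$ only through $\kappa=R/\varepsilon$.

The first lemma is the usual extragradient estimate; see [11].

**Lemma 1.** *Assume A1, A2 and A4, and let $x^*\in F$. Then the points $x=x_n$, $y=y_n^i$, $z=z_n^i$ in (2) satisfy*
$$\|z-x^*\|\le\|x-x^*\|\qquad\text{and}\qquad\|x-y\|\le\tfrac52\|x-z\|.$$

*Proof.* Write $f=f_i$. Optimality of $y$ and $z$ gives, for $v\in C$,
$$\rho\big(f(x,z)-f(x,y)\big)\ge\langle x-y,z-y\rangle,\qquad \rho\big(f(y,v)-f(y,z)\big)\ge\langle x-z,v-z\rangle .$$
Adding these and applying A2, we obtain
$$\|z-v\|^2\le\|x-v\|^2-\tfrac12\|x-y\|^2-\tfrac12\|y-z\|^2+2\rho f(y,v).$$
For $v=x^*$, condition A1 gives the first claim. For $v=y$ we get $3\|z-y\|^2\le\|x-y\|^2$. The second claim follows because $1-1/\sqrt3>2/5$. ∎

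The next lemma produces our pseudomonotone operators. Let $\varphi_e:\mathbb R^d\to[0,\infty)$ be finitely many convex $C^2$ functions, and let $w_e>0$. For $u\ge0$ put

$$\theta_e(u)=\frac{w_e}{w_e+u},\qquad \Phi(u,x)=\sum_e\theta_e(u)\varphi_e(x),$$

and define

$$u(x)=\min\{u\ge0:\Phi(u,x)\le1\},\qquad G(x)=\sum_e\theta_e(u(x))\nabla\varphi_e(x).\tag{4}$$

If $u(x)>0$, then $\Phi(\cdot,x)$ is strictly decreasing and $\Phi(u(x),x)=1$.

**Lemma 2.** *(i) The maps $u$ and $G$ are Lipschitz on bounded sets.*

*(ii) If $\lambda:C\to[0,\infty)$ is positive exactly where $u$ is positive, then $A=\lambda G$ is pseudomonotone on $C$.*

*Proof.* (i) On a ball, $u$ is bounded by some $U$, and the functions $\Phi(u,\cdot)$ have a common Lipschitz constant $L_0$. If $u(y)>u(x)$, comparing $\theta_e(u(x))$ with $\theta_e(u(y))$ gives
$$1+\frac{u(y)-u(x)}{\max_e w_e+U}\le\Phi(u(x),y)\le1+L_0\|x-y\|.$$
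So $u$ is Lipschitz on the ball, and hence so is $G$.

(ii) Suppose $\langle Ax,y-x\rangle\ge0$. If $u(y)=0$, then $Ay=0$ and we are done. Let $u(y)>0$.

We claim that $u(x)\le u(y)$. This is clear if $u(x)=0$. Otherwise $\langle G(x),y-x\rangle\ge0$, and convexity gives $\Phi(u(x),y)\ge\Phi(u(x),x)=1$, which proves the claim.

Consequently $\Phi(u(y),x)\le1=\Phi(u(y),y)$. Convexity of $\Phi(u(y),\cdot)$ now gives $\langle G(y),x-y\rangle\le0$. ∎

We also need a smooth maximum. Fix a convex $C^\infty$ function $\chi$ with $\chi(s)=\max\{s,0\}$ for $|s|\ge1$, and write $a\vee b=b+\chi(a-b)$. This operation is convex and nondecreasing in each argument. It is at least $\max\{a,b\}$, with equality when $|a-b|\ge1$. In particular,

$$a\le M\ \text{ and }\ b\le M+1\quad\Longrightarrow\quad a\vee b\le M+1.\tag{5}$$

Finally, we state the hiding argument of [12] in the form we need. Our instances are described through $m$ *named coordinates* and a random parameter $\sigma$. The named coordinates are placed among the coordinates of $\mathbb R^d$ by a uniformly random injection, independent of $\sigma$.

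A *simulator* answers queries and from time to time discloses the position of a named coordinate. Its actions depend only on the queries, on $\sigma$, and on the positions disclosed. Given $\delta>0$, a submitted point is *blind* if every named coordinate that is undisclosed at the time of submission has modulus less than $\delta$ at that point.

**Lemma 3.** *Suppose that the simulator answers blind queries correctly. Suppose that a method submits at most $q$ points, including its output, all of norm at most $2R$. If $d\ge m+32qmR^2/\delta^2$, then with probability at least $7/8$ all these points are blind and the simulated run coincides with the true run.*

*Proof.* Consider the simulated run when a point is submitted. Condition on $\sigma$, the seed and the positions disclosed so far. The point is then fixed, and at most $4R^2/\delta^2$ of its coordinates have modulus at least $\delta$. Each undisclosed position is uniform over at least $d-m$ possibilities. By a union bound, some point fails to be blind with probability at most $4qmR^2/(\delta^2(d-m))\le1/8$. If all points are blind, the two runs agree by induction. ∎

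## 3 Main results

We begin with the upper bound.

**Algorithm 1** (the method of [7] with a stopping test). Run (2) with $\rho=1/(2L)$, dividing each group of $N$ programs among the $p$ processors. Return the first $x_n$ for which $\max_i\|x_n-y_n^i\|\le\varepsilon$.

**Theorem 1.** *Assume A1, A2 and A4, and let $x^*\in F$ satisfy $\|x^*-x_0\|\le R$. Then Algorithm 1 returns a point of residual at most $\varepsilon$ within $2\lceil N/p\rceil(25\kappa^2+1)$ rounds.*

*Proof.* Lemma 1 gives $x^*\in C_n$. By induction and the projection inequality, $x^*\in Q_n$ as well. Hence $\|x_n-x_0\|\le R$. Since $x_{n+1}\in Q_n$,
$$\|x_{n+1}-x_n\|^2\le\|x_{n+1}-x_0\|^2-\|x_n-x_0\|^2 .$$
Since $x_{n+1}\in C_n$, Lemma 1 gives
$$\operatorname{res}(x_n)\le\tfrac52\|\bar z_n-x_n\|\le5\|x_{n+1}-x_n\|.$$
Thus $\sum_n\operatorname{res}(x_n)^2\le25R^2$, and at most $25\kappa^2$ iterates fail the test. ∎

For the lower bound we normalize

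$$L=9,\qquad\rho=\tfrac1{18},\qquad\varepsilon=\tfrac1{400},\qquad R=\tfrac{\kappa}{400}\ge1,\qquad x_0=0,\qquad C=\{x\in\mathbb R^d:\|x\|\le2R\}.$$

The idea is as follows. A method must discover a chain of coordinates $s_1,\dots,s_K$, and each link of the chain is held by just one of many operators. Short links alone do not suffice, because a profile that decreases slowly from 1 to 0 hardly violates any of them. We therefore add links of all dyadic lengths.

A long link would be a shortcut, so we cover it with a mask that takes many queries to remove. The other operators carry the same mask with nothing behind it. The masks are very steep, so the empty ones add little to the norm of the solution. Their steepness forces us to scale each operator down. Lemma 2 lets us scale it up again where a true link is violated.

**Construction.** Let $\Lambda\ge1$ be an integer with $N\ge2\Lambda$, and put $K=2^\Lambda$.

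**Step 1 (links and owners).** Put $n_*=\lfloor N/(2\Lambda)\rfloor$. Choose disjoint sets $I_0,\dots,I_{\Lambda-1}\subset\{1,\dots,N-1\}$ of sizes $n_0=\Lambda n_*$ and $n_k=n_*$ for $k\ge1$. Put $\ell_0=0$, and $\ell_k=\Lambda2^k$ for $k\ge1$. Then

$$n_k(\ell_k+1)\ge2^kN/4\qquad(0\le k<\Lambda).\tag{6}$$

The *links of scale $k$* are the pairs $e=(l,r)=((\alpha-1)2^k,\alpha2^k)$ with $1\le\alpha\le K/2^k$, ordered from left to right. Each link of scale $k$ receives an *owner* $\sigma(e)\in I_k$, chosen uniformly and independently.

**Step 2 (coordinates and constants).** The named coordinates are:

- $s_1,\dots,s_K$;
- $a_e$ and $b_e$ for each link $e$;
- $t_{e,i,j}$ for each link $e$ of scale $k$, each $i\in I_k$ and $1\le j\le\ell_k$.

We set $s_0=1$ and
$$\tau=\Lambda+22,\quad h_k=3\tau(k+1)(k+2),\quad \eta=\frac{\exp(-21)}K,\quad \beta=4\Lambda K,\quad \mu=2R\sqrt N .$$
Note that $\beta\ge4\ell_k+4$ and $\eta(\exp\tau-1)\ge2$. Let $\delta$ be the largest number with $2\beta\mu\delta\le1$ and $(2h_k+25)\delta\le1$ for all $k<\Lambda$.

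**Step 3 (masks).** Let $e$ have scale $k$, let $i\in I_k$, and write $\ell=\ell_k$. Put
$$v_e=a_e-b_e-3,\qquad g_j=\beta(a_e-\mu t_{e,i,j})-4j\quad(1\le j\le\ell).$$
Define recursively
$$B_{\ell+1}=\begin{cases}v_e\vee0,&i=\sigma(e),\\ 0,&i\ne\sigma(e),\end{cases}\qquad B_j=g_j\vee B_{j+1},\qquad \varphi_{e,i}=\eta(\exp B_1-1).$$
The functions $\varphi_{e,i}$ are smooth, convex and nonnegative. For fixed $i$, they depend on disjoint sets of coordinates.

Choose $\Gamma\ge1$ such that $\sum_e(\|\nabla\varphi_{e,i}\|+\|\nabla^2\varphi_{e,i}\|)\le\Gamma$ on $C$ for all $i$ and $\sigma$. This number can be taken independent of $d$ and of the placement.

**Step 4 (weights).** Let $i\in I_k$, and let $e_1,e_2,\dots$ be the links of scale $k$ in order. Put $w_{e_\alpha,i}=(2\Gamma)^{\nu_\alpha}$, where
$$\nu_1=0,\qquad \nu_{\alpha+1}=\begin{cases}\nu_\alpha-2^{K-\alpha},&\sigma(e_\alpha)=i,\\ \nu_\alpha+2^{K-\alpha},&\sigma(e_\alpha)\ne i.\end{cases}$$
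The weight of a link depends only on the owners of earlier links. Each step exceeds the total length of all later steps by at least 1. Hence, if $\sigma(e)=i$,

$$w_{e',i}\le\frac{w_{e,i}}{2\Gamma}\quad\text{for every link $e'$ of scale $k$ outside }E_e:=\{e''\le e:\sigma(e'')=i\}.\tag{7}$$

**Step 5 (the operators $A_i$ for $i\in I_k$).** Let $u_i$ and $G_i$ be given by (4) for the functions $\varphi_{e,i}$ and the weights $w_{e,i}$.

For a link $e$ owned by $i$, let $\omega_e$ be the minimum of the affine functions
$$v_e-\tau,\qquad v_{e'}-1,\qquad t_{e',i,j}-1\qquad(e'\in E_e,\ 1\le j\le\ell_k).$$
Put
$$Z_e=\{x\in C:\omega_e(x)\ge0\},\qquad \psi_i=\min\Big\{1,\ \max\big\{0,\max_{\sigma(e)=i}\omega_e\big\}\Big\},$$
with $\psi_i=0$ if $i$ owns no link. The sets $Z_e$ are convex, and $\omega_e$ and $\psi_i$ are $\sqrt2$-Lipschitz. Define

$$A_i=\zeta\,u_iG_i+\psi_i\frac{G_i}{\|G_i\|},\tag{8}$$

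where the last term is zero when $\psi_i=0$. Lemma 5 below shows that this is well defined. By Lemma 2(i), we can fix $\zeta>0$ such that the first term is 1-Lipschitz on $C$, with $\zeta$ independent of $i$, $\sigma$, $d$ and the placement.

**Step 6 (the operator $A_N$).** Let $Y$ be the set of $x$ with $\|x\|\le R$ that satisfy, for every link $e=(l,r)$ of every scale $k$,

$$a_e\ge(h_k+24)s_l-1,\qquad b_e\le h_ks_r+1,\tag{9}$$
$$h_k(s_r-s_l)\le1,\qquad s_r\ge-\delta,\tag{10}$$
$$t_{e,i,j}\ge-1,\qquad t_{e,\sigma(e),j}\ge12s_r-2\qquad(i\in I_k,\ 1\le j\le\ell_k).\tag{11}$$

Define $x^*$ by
$$s_j=1,\quad a_e=h_k+24,\quad b_e=h_k,\quad t_{e,\sigma(e),j}=10,\quad t_{e,i,j}=N^{-1/2}\ \ (i\ne\sigma(e)),$$
with all unnamed coordinates zero. This point satisfies (9)–(11), and
$$\|x^*\|^2\le K+\sum_{k<\Lambda}\frac K{2^k}\big(2(h_k+24)^2+101\ell_k\big)\le c_0\Lambda^2K$$
for an absolute constant $c_0\ge1$. We assume that

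$$c_0\Lambda^2K\le R^2,\tag{12}$$

so that $x^*\in Y$. Put $A_N=I-P_Y$, and let all remaining operators be zero.

We analyze the construction in five lemmas.

**Lemma 4.** *Let $x\in C$, let $e$ have scale $k$, and let $i\in I_k$.*

*(a) If $t_{e,i,j}\ge N^{-1/2}$ for all $j$, then $B_1=B_{\ell+1}$ near $x$.*

*(b) If $a_e$, $b_e$ and all $t_{e,i,j}$ have modulus less than $\delta$, then $\varphi_{e,i}=0$ near $x$.*

*(c) Let $1\le j\le\ell$. If $b_e,t_{e,i,j},\dots,t_{e,i,\ell}$ have modulus less than $\delta$, then $B_j=g_j\vee0$ near $x$. Thus, near $x$, $\varphi_{e,i}$ is a function of $a_e,t_{e,i,1},\dots,t_{e,i,j}$ that does not depend on $\sigma$.*

*Proof.* (a) Since $a_e\le2R$, all $g_j$ are at most $-4$ at $x$, while $B_{\ell+1}\ge0$.

(b) Here all $g_j$ and $v_e$ are less than $-1$.

(c) The hypothesis is an open condition, so it suffices to prove the identity wherever it holds. For $j'>j$ we have $g_{j'}\le g_j+2\beta\mu\delta-4\le g_j-3$. If $a_e\le1$, then $v_e\le-1$. If $a_e>1$, then
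$$g_j\ge\beta a_e-\tfrac12-4\ell\ge a_e+1\ge v_e+3.$$
So $v_e$ and all $g_{j'}$ with $j'>j$ are at most $\max\{-1,g_j-3\}$.

If $g_j\le2$, it follows that $B_{j+1}=0$. If $g_j>2$, repeated use of (5) with $M=g_j-2$ gives $B_{j+1}\le g_j-1$, and so $B_j=g_j=g_j\vee0$. ∎

The next lemma is the key estimate. Its constant is independent of the weights and of the steepness of the masks.

**Lemma 5.** *Let $i=\sigma(e)$. On $Z_e$ we have $u_i>0$ and $G_i\ne0$, and the map $G_i/\|G_i\|$ is 6-Lipschitz.*

*Proof.* We drop the index $i$ and write $\theta_{e'}=\theta_{e'}(u(x))$. Let $x\in Z_e$.

For $e'\in E_e$, Lemma 4(a) and $v_{e'}\ge1$ show that $\varphi_{e'}$ agrees with $\eta(\exp v_{e'}-1)$ at $x$, together with its derivatives. In particular,
$$\|\nabla\varphi_{e'}\|\le3\varphi_{e'}\qquad(e'\in E_e).$$
Put $\pi_{e'}=\theta_{e'}\eta\exp v_{e'}$. Different links use disjoint coordinates and $\|\nabla v_{e'}\|=\sqrt2$, so

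$$\|G\|\ge\sqrt2\max_{e'\in E_e}\pi_{e'}>0.\tag{13}$$

Since $v_e\ge\tau$, we have $\varphi_e\ge2$. Hence $u>0$, and $\theta_e\varphi_e\le1$ gives $\theta_e\le1/2$, that is, $u\ge w_e$. Also $\pi_e\ge2\theta_e$. By (7),

$$\theta_{e'}\le\frac{w_e}{2\Gamma u}\le\frac{\theta_e}{\Gamma}\qquad(e'\notin E_e).\tag{14}$$

By the implicit function theorem, $u$ is $C^1$ where it is positive. Let a dot denote the derivative in a unit direction $\xi$. Then $\dot\theta_{e'}=-\theta_{e'}(1-\theta_{e'})\dot u/u$. Differentiating $\Phi(u(x),x)=1$ gives
$$\frac{\dot u}u=\frac{\langle G,\xi\rangle}V,\qquad\text{where }\ V=\sum_{e'}\theta_{e'}(1-\theta_{e'})\varphi_{e'}\ge\theta_e .$$
Therefore
$$\dot G=\sum_{e'}\theta_{e'}\nabla^2\varphi_{e'}\,\xi-\frac{\langle G,\xi\rangle}V\sum_{e'}\theta_{e'}(1-\theta_{e'})\nabla\varphi_{e'} .$$

In the first sum, the links of $E_e$ act on disjoint coordinates and contribute at most $2\max\pi_{e'}$ in norm. By (14), the other links contribute at most $\theta_e\le\pi_e/2$. By (13), the first sum has norm at most $2\|G\|$.

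In the second sum, the links of $E_e$ contribute at most $3V$, and the others at most $\theta_e\le V$.

Thus $\|\dot G\|\le6\|G\|$, and the derivative of $G/\|G\|$ has norm at most 6. Since $Z_e$ is convex, the lemma follows. ∎

**Lemma 6.** *All the operators $A_i$ are pseudomonotone and 9-Lipschitz on $C$, and they vanish at $x^*$.*

*Proof.* The operator $I-P_Y$ is monotone and 1-Lipschitz, and it vanishes on $Y$. Now let $i\in I_k$.

By Lemma 5, $\psi_i>0$ implies $u_i>0$. So (8) has the form required in Lemma 2(ii), and $A_i$ is pseudomonotone.

Next we show that the last term of (8) is 8-Lipschitz. Let $\psi_i(x)\ge\psi_i(y)$ and $\psi_i(x)>0$. Choose a link $e$ owned by $i$ with $\omega_e(x)\ge\psi_i(x)$.

- If $\sqrt2\|x-y\|\ge\psi_i(x)$, the values at $x$ and $y$ differ by at most $2\psi_i(x)\le3\|x-y\|$.
- Otherwise $x,y\in Z_e$, and Lemma 5 bounds the difference by $(\sqrt2+6)\|x-y\|$.

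At $x^*$, Lemma 4(a) applies to every link, and $v_e=21<\tau$. Hence each $\varphi_{e,i}(x^*)$ is less than $1/K$. Thus $u_i(x^*)=0$ and $\psi_i(x^*)=0$. ∎

**Lemma 7.** *If $x\in C$ and $|s_K(x)|<\delta$, then $\operatorname{res}(x)\ge1/324$.*

*Proof.* Let $y=P_Yx$. Since $x-\rho(x-y)\in C$, we have $\operatorname{res}(x)\ge\|x-y\|/18$. So we may assume that $\|x-y\|<1/18$. From now on all coordinates are those of $y$. In particular, $s_K<1/3$.

Let $j$ be the first index with $s_j<1/3$. We choose a link $e=(l,r)$, of some scale $k$, such that

$$s_l-s_r\ge\frac1{3(k+1)(k+2)}=\frac{\tau}{h_k}.\tag{15}$$

If $s_{j-1}\ge2/3$, take $e=(j-1,j)$. Otherwise $s_0-s_{j-1}>1/3$. The binary expansion of $j-1$ splits $[0,j-1]$ into links of distinct scales. The right sides of (15) sum over $k\ge0$ to $1/3$, so one of these links satisfies (15).

In both cases, every $e'=(l',r')\in E_e$ has $s_{l'}\ge1/3$. If $k\ge1$, it also has $s_{r'}\ge1/3$. By (9),
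$$v_{e'}\ge h_k(s_{l'}-s_{r'})+24s_{l'}-5\ge h_k(s_{l'}-s_{r'})+3 .$$
So (10) gives $v_{e'}\ge2$, and (15) gives $v_e\ge\tau+3$.

Let $i=\sigma(e)$. If $k\ge1$, then (11) shows that all mask coordinates $t_{e',i,\cdot}$ with $e'\in E_e$ are at least 2. If $k=0$, there are no such coordinates. Hence $\omega_e(y)\ge1$, so $\psi_i(y)=1$ and $\|A_iy\|\ge1$.

By Lemma 6, $\|A_ix\|\ge1/2$. If $x-\rho A_ix\in C$, the residual is at least $1/36$. Otherwise $P_C(x-\rho A_ix)$ has norm $2R$, while $\|x\|\le R+1/18$, so the residual exceeds $1/2$. ∎

**Lemma 8.** *If $d$ is large enough, every method that makes at most $NK/64$ queries returns a point with $|s_K|<\delta$ with probability at least $5/8$. The probability is over the instance and the seed.*

*Proof.* We process the queries one at a time. We first describe a simulator, then check that it answers blind queries correctly, and finally bound its progress.

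*The simulator.* It keeps a frontier $J$, initially 0. A link $(l,r)$ is *finished* if $r\le J$, *active* if $l\le J<r$, and *future* if $J<l$. While $J<K$, each scale has exactly one active link. The following are always disclosed:

- the coordinates $s_1,\dots,s_J$;
- all coordinates of finished links, together with their owners;
- the coordinate $a_e$ of each active link $e$.

Let $e=(l,r)$ be the active link of scale $k$, and let $i\in I_k$. Consider the $j$-th query to $A_i$ since $e$ became active. If $j\le\ell_k$, the simulator discloses $t_{e,i,j}$. If $j=\ell_k+1$, we call the query a *guess* for $e$. The simulator then checks whether $\sigma(e)=i$, and if so it moves $J$ to $r$.

We now show that, after these updates, the true answer to a blind query is given by a formula involving only disclosed data and the outcomes of guesses. The simulator uses this formula for every query.

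*Queries to $A_i$ with $i\in I_k$.* Classify the links by their status just before the query. By Lemma 4(b), the functions of future links vanish near the query point. So they and their weights do not affect (4). Future links owned by $i$ have $\omega_e<0$, so they do not affect $\psi_i$. Everything about the finished links is known, and so is the weight of the active link $e$. For that link there are three cases.

- If $j\le\ell_k$, Lemma 4(c) expresses $\varphi_{e,i}$ through disclosed coordinates, without reference to $\sigma(e)$. If $i$ owns $e$, then $\omega_e\le t_{e,i,j}-1<0$, so $\psi_i$ is unaffected.
- If $j>\ell_k$ and the guess $i$ was wrong, then $\varphi_{e,i}$ is a known function of disclosed coordinates, and $e$ does not enter $\psi_i$.
- If the query is a correct guess, then everything about $e$ has just been disclosed.

*Queries to $A_N$.* Let $Y'\supset Y$ be defined by the ball constraint and by those inequalities (9)–(11) that involve only disclosed coordinates. This set depends on $\sigma$ only through finished links.

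Let $x$ be blind and let $z=P_{Y'}x$. The coordinates of $\mathbb R^d$ other than the disclosed ones enter $Y'$ only through the norm. So on these coordinates $z$ is a multiple of $x$ by a factor in $[0,1]$. Hence the undisclosed named coordinates of $z$ have modulus less than $\delta$.

We check that $z$ satisfies the omitted inequalities.

- In an omitted inequality (9), both coordinates are undisclosed. It holds because $(h_k+25)\delta\le1$.
- In an omitted inequality (10), $|s_r|<\delta$ and $s_l\ge-\delta$. It holds because $2h_k\delta\le1$.
- Every mask coordinate of $z$ is at least $-1$. If the second inequality in (11) is omitted, then $e$ is unfinished, so $|s_r|<\delta$ and $12s_r-2\le-1$.

Thus $z\in Y$, and $P_Yx=P_{Y'}x$.

*Progress of the frontier.* We work in the simulated run. Let $\gamma_e$ be the number of guesses for a link $e$ of scale $k$. Given the past, the owner of an active link is uniform among the indices not yet guessed. So each of the first $\lfloor n_k/2\rfloor$ guesses is correct with conditional probability at most $2/n_k$. By Markov's inequality,
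$$\Pr(\text{some guess for $e$ is correct})\le\frac{2\,\mathbb E\gamma_e}{n_k}+\Pr\Big(\gamma_e>\frac{n_k}2\Big)\le\frac{4\,\mathbb E\gamma_e}{n_k}.$$

A correct guess at scale $k$ raises $J$ by at most $2^k$. Each guess accounts for $\ell_k+1$ queries, and no query is counted twice. Write $k=k(e)$ for the scale of $e$. By (6), the final frontier satisfies
$$\mathbb EJ\le\sum_e\frac{4\cdot2^k}{n_k}\,\mathbb E\gamma_e\le\frac{16}N\,\mathbb E\sum_e(\ell_k+1)\gamma_e\le\frac{16}N\cdot\frac{NK}{64}=\frac K4 .$$
So $s_K$ remains undisclosed with probability at least $3/4$. Lemma 3 completes the proof. ∎

A simpler instance handles small $N$ and large $p$.

**Lemma 9.** *Let $N\ge2$ and $p\ge1$. For large $d$ there is a random family of monotone 2-Lipschitz operators, with a common zero of norm at most $R$, such that every method with fewer than $\lfloor R^2\rfloor$ rounds has residual at least $1/36$ with probability at least $7/8$.*

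*Proof.* Let $\ell=\lfloor R^2\rfloor$ and $\delta=1/(2\ell)$, and write $[t]=\min\{1,\max\{0,t-\delta\}\}$. Use named coordinates $t_0,\dots,t_\ell$, and define
$$S_\pm x=\big(\pm([t_\ell]-\tfrac12),\ 1,\ [t_1],\ \dots,\ [t_{\ell-1}]\big),$$
with all unnamed coordinates zero. Both maps are nonexpansive and take values in $C$. Both fix the point with $t_0=0$ and $t_j=1-(j-1)\delta$ for $j\ge1$, whose norm is at most $R$. Let $A_1=I-S_+$ and $A_2=I-S_-$, and let the other operators be zero.

A simulator discloses $t_0$ at the start, and $t_j$ after receiving the queries of round $j$. It can then answer all blind queries. After fewer than $\ell$ rounds, $t_\ell$ is undisclosed. So a blind output $x$ satisfies $\|S_+x-S_-x\|=1$, and $\operatorname{res}(x)\ge\rho/2$. Now apply Lemma 3. ∎

**Theorem 2.** *There are absolute constants $c,\kappa_0>0$ with the following property. Let $N\ge2$, $p\ge1$, $L>0$ and $\kappa=R/\varepsilon\ge\kappa_0$. Let $d$ be sufficiently large, let $C\subset\mathbb R^d$ be the ball of radius $2R$ about $x_0=0$, and consider any randomized method with $p$ processors that uses fewer than*
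$$c\Big(\kappa^2+\frac{N\kappa^2}{p\log^2\kappa}\Big)$$
*rounds. Then there are pseudomonotone $L$-Lipschitz operators $A_1,\dots,A_N$ on $C$, with a common zero of norm at most $R$, for which the method achieves $\operatorname{res}(\hat x)\le\varepsilon$ with probability at most $3/8$. Consequently (3) holds.*

*Proof.* We use the normalization above. Let $\Lambda$ be the largest integer satisfying (12). If $\kappa_0$ is large enough, then $1\le\Lambda\le2\log_2\kappa$. Maximality gives $2c_0(\Lambda+1)^2K>R^2$, so
$$K\ge c'\kappa^2/\log^2\kappa$$
for an absolute constant $c'>0$.

Let the method use $T$ rounds. If $T<\lfloor R^2\rfloor$, Lemma 9 bounds its average success probability by $1/8$. If $N\ge2\Lambda$ and $pT\le NK/64$, Lemmas 6–8 bound its average success probability by $3/8$, because $1/324>\varepsilon$. In either case, some fixed instance has success probability at most $3/8$.

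For small enough $c$, the assumed bound on $T$ places us in one of these two cases. When $N\ge2\Lambda$, this follows from the estimate for $K$. When $N<2\Lambda$, the ratio $N/\log^2\kappa$ is bounded, so the first case applies.

Together with Theorem 1, this proves (3). ∎

**Corollary 1.** *For $N\ge2$ and $\kappa\ge\kappa_0$, the number of queries needed to solve (1) to residual $\varepsilon$ under A1–A4 lies between $cN\kappa^2/\log^2\kappa$ and $2N(25\kappa^2+1)$. This holds for deterministic and for randomized methods.*

**Remark 1.** At a blind query, the simulated operator agrees with the true one on a neighbourhood of the query point. So Theorem 2 remains valid if an answer reveals the germ of $A_i$ at that point, and in particular all its derivatives where they exist.

**Remark 2.** Nonexpansive mappings $S:C\to C$ can be included in Theorem 1 through the bifunction $\frac L2\langle x-Sx,y-x\rangle$. It satisfies A1, A2 and A4, and its residual is $\frac14\|x-Sx\|$. The main hard instance is itself of the mixed type studied in [7]: it consists of $N-1$ pseudomonotone variational inequalities and the nonexpansive mapping $P_Y$.

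## 4 Speed-up and efficiency

The speed-up measured in [7] compares two executions of one algorithm. Theorem 2 allows a comparison with the best sequential method. Let $T_p$ be the worst-case number of rounds of Algorithm 1 on $p$ processors, and put
$$S_p=\frac{T(N,1,\kappa)}{T_p},\qquad E_p=\frac{S_p}p .$$

**Corollary 2.** *Let $N\ge2$ and $\kappa\ge\kappa_0$. There is an absolute constant $c''>0$ such that:*

*(i) if $p\le N$, then $c''/\log^2\kappa\le E_p\le1$;*

*(ii) if $p\ge N$, then $T(N,p,\kappa)\ge c''\,T_N$.*

*Proof.* (i) Theorem 1 gives $T_p\le104N\kappa^2/p$, and Theorem 2 gives $T(N,1,\kappa)\ge cN\kappa^2/\log^2\kappa$. Executing the rounds sequentially shows that $T(N,1,\kappa)\le pT_p$.

(ii) We have $T_N\le52\kappa^2$ and $T(N,p,\kappa)\ge c\kappa^2$. ∎

Thus the speed-up over every sequential method is linear, up to the logarithmic factor, until there is one processor per problem. Further processors can gain only a constant factor.

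## Concluding remarks

Under A1–A4, the parallel hybrid extragradient method with the farthest-element rule is optimal:

- in total number of subproblems, up to a factor $O(\log^2\kappa)$;
- in number of rounds for every $p$, up to the same factor;
- in number of rounds for $p\ge N$, up to a constant.

These are worst-case statements about queries, in a dimension that may grow polynomially with $N$, $p$ and $\kappa$. The operators that force the factor $N$ have magnitudes varying over an enormous range, and we make no such claim for monotone families. We do not know whether the factor $\log^2\kappa$ can be removed.
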